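# A Dichotomy for Policy Regret against Generalized Linear Opponents under True-Response Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of policy-regret minimization in Markov games whose value class is Bellman complete only for the opponent's true response, the setting of Nguyen-Tang & Arora (2025). We pass their $d$-dimensional linear opponent, with its $\ell_1/\ell_\infty$ normalization, through a known link with positive continuous derivative. For finite classes and linear values, regret $\mathrm{poly}(d)\,T^{1-c}$ is attainable for some $c>0$ **if and only if the link is a polynomial**. A link of degree $k$ gives $\sqrt T$ regret with the tight dimension factor $d^{k/2}$. For large $d$, the logit link forces linear regret for $\exp(d^{1/9})$ episodes. This happens in two-step games with deterministic learner policies, two candidate value functions and Eluder coefficients $\mathcal O(d)$ at every step. Hence no algorithm attains the general Eluder-type bound stated in that work.

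## 1. Introduction

An opponent that reacts to the learner's strategy changes what it means to play well. Policy regret (Arora et al., 2012) accounts for this by evaluating each alternative policy against the response it would have provoked. In Markov games, Nguyen-Tang & Arora (2024) showed that unstructured responses force regret $\Omega(\min\{T,|\Pi|\})$ over a policy class $\Pi$. They also obtained $\sqrt T$ regret in tabular games against *consistent* opponents, whose response at a state depends only on the learner's behavior there.

Nguyen-Tang & Arora (2025), henceforth NA25, remove consistency and allow function approximation. Their Theorem 1 states a bound of $\tilde{\mathcal O}((H+m)\sqrt{d_E\gamma T})$. Here $H$ is the episode length, $m$ is the opponent's memory, $\gamma$ is a log-covering number, and $d_E$ bounds the Eluder coefficients of the value class and the opponent class. Arora (2026) treats partial observability using a model class for the dynamics, and proves a lower bound of $\Omega(\sqrt{d_ET})$.

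The framework of NA25 requires Bellman completeness only under the *true* response, which is unknown. This is weaker than working in a linear Markov game, where backups are linear under every response and even logit followers can be learned efficiently (Chen et al., 2023). It also differs from models that reveal the opponent's whole policy (Zhan et al., 2023). We therefore ask:

**When completeness holds only for the true response, against which opponents is low policy regret possible?**

We answer this for generalized linear opponents, the standard nonlinear example of small Eluder dimension (Russo & Van Roy, 2013).

- **Every non-polynomial link is intractable** (Theorem 1). Regret is linear for superpolynomially many episodes, and for $\exp(d^{1/9})$ episodes under the logit link. The hard problems satisfy the assumptions of NA25, with the opponent's Eluder condition imposed at every step.
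- **Every polynomial link is tractable when values are linear** (Theorems 2 and 3). For finite classes, we give an algorithm whose regret depends on the dimensions of their linear spans. For degree $k$ this yields the factor $d^{k/2}$, which is necessary.
- **An Eluder condition cannot replace linearity of the values** (Theorem 4). This holds even against a linear opponent.

| Value class | Link | Bound stated in NA25 | This work |
|---|---|---|---|
| One-dimensional | Degree $k$ | $\tilde{\mathcal O}(\sqrt{dT})$ | $\tilde\Theta(\sqrt{d^kT})$ for $T\ge d^k$ |
| One-dimensional | Non-polynomial | $\tilde{\mathcal O}(d\sqrt T)$ | $\Omega(T)$ for $T\le d^C$, any fixed $C$ |
| One-dimensional | Logit | $\tilde{\mathcal O}(d\sqrt T)$ | $\Omega(T)$ for $T\le \exp(d^{1/9})$ |
| Eluder coefficient $\mathcal O(d^2)$ | Any | $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ | $\Omega(T)$ for $T\le e^{(d-1)/8}$ |

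*Table 1.* Worst-case regret for $H=2$, $m=1$, a fixed link and large $d$. The log-cardinalities of the classes are $\mathcal O(k\log d)$ in the first row and at most $d$ in the others.

### 1.1. Technical Contribution

The opponent can make a value class complete through its behavior at states that the learner's current policy never reaches. To hide one good action in this way, that behavior must compute the indicator of the action *exactly*. Our main construction writes $\exp(d^{1/9})$ such indicators, at constant height, as signed averages of logistic units whose scores lie in $[-1,1]$.

Earlier exponential lower bounds use different mechanisms. Some use a saturated or flat link (Dong et al., 2019; Li et al., 2022). Others use the low approximate rank of the identity matrix, together with misspecification (Du et al., 2020) or a lack of completeness (Weisz et al., 2021). Here the link is well conditioned and completeness is exact.

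The construction combines three classical ideas:

- Finite differences extract monomials from a non-polynomial activation (Leshno et al., 1993).
- An Efron–Stein-type telescoping reduces a variance to axis-parallel lines, as used in low-degree testing (Babai et al., 1991).
- A power series corrects an approximate idempotent to an exact one, as in Banach algebra theory.

## 2. Problem Setup and Preliminaries

**Interaction Protocol.** An episode starts at a fixed state $s_1$ and lasts $H$ steps. The finite state and action spaces may depend on the step. At step $h$ the learner plays $a_h$ and the opponent plays $b_h$. The learner observes $x_h=(s_h,a_h,b_h)$, the reward $r_h(x_h)\ge0$ and the next state. The total reward of an episode is at most $1$.

**Adaptive Adversaries.** In episode $t$ the learner selects, possibly at random, a Markov policy $\pi^t\in\Pi$. The opponent's Markov policy is a fixed function of the learner's last $m\ge1$ policies, including $\pi^t$, and $m$ is known. Let $\mu^*(\pi)$ be the response to $m$ copies of $\pi$. Let $V^\pi$ and $Q_h^\pi$ be the value and action-value functions of $(\pi,\mu^*(\pi))$, and put $V^*=\max_{\pi\in\Pi}V^\pi$.

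**Policy Regret.** $\mathrm{PR}(T)$ is the largest total value obtainable by repeating one policy in $\Pi$ for $T$ episodes, minus the total value of the learner's episodes. For $m=1$ it equals $\sum_{t\le T}(V^*-V^{\pi^t})$.

**Additional Notation.** For a response model $\mu$, let $f(s,\pi,\mu(\pi))$ be the mean of $f(s,a,b)$ when the actions follow $\pi$ and $\mu(\pi)$. Define
$$[\mathbb T_h^{\pi}f](x)=r_h(x)+\mathbb E\big[f(s_{h+1},\pi,\mu^*(\pi))\mid x_h=x\big].$$

## 3. Problems with Generalized Linear Opponents

The learner knows three finite classes: $\Pi$, a value class $\mathcal F=\prod_h\mathcal F_h$ and an opponent class $\Psi=\prod_h\Psi_h$. We put $\gamma=\log\big(3(H+1)T|\Pi||\mathcal F||\Psi|\big)$.

### 3.1. Value Function Approximation

Members of $\mathcal F_h$ take values in $[0,1]$, and $\mathcal F_{H+1}=\{0\}$. Let $p\ge1$ bound the dimension of the linear span of each $\mathcal F_h$. The following combines Assumptions 3.1 and 3.4 of NA25.

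**Assumption 3.1** (True-response completeness). *We have $\mu^*\in\Psi$, and $\mathbb T_h^\pi f\in\mathcal F_h$ for all $h$, $\pi\in\Pi$ and $f\in\mathcal F_{h+1}$.*

NA25 also make two Lipschitz assumptions. Under the policy norm in their Equation (1), both hold with constant $1$ when $\Pi$ consists of deterministic policies. Indeed, values lie in $[0,1]$ and distinct deterministic policies are at distance $2$.

### 3.2. Opponent Function Approximation

Members of $\Psi_h$ are functions $(\pi,s,b)\mapsto\mu(b\mid s,\pi)$. Let $D$ bound the dimension of the linear span of each $\Psi_h$.

**Definition 1** ($\sigma$-response). *A **link** is a continuously differentiable $\sigma:[-1,1]\to[0,1]$ with $\sigma'>0$. Write $\Delta=\sigma(1)-\sigma(-1)$. The class $\Psi$ is a **$\sigma$-response class of dimension $d$** if the opponent's actions are $\pm1$ and each member of $\Psi_h$ has the form*
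$$\mu^\theta(+1\mid s,\pi)=\sigma(\langle\theta,w_{hs}^\pi\rangle),\qquad \theta\in[-1,1]^d,$$
*for known features with $\|w^\pi_{hs}\|_1\le1$.*

The normalization is that of the linear response in Example 3.2 of NA25. The **logit link** is $\sigma(u)=1/(1+e^{-\eta u})$, for any fixed $\eta>0$.

**Lemma 3.1.** *If $\sigma$ is a polynomial of degree $k$, we may take $D=\binom{d+k}{k}$.*

Indeed, $\mu^\theta$ is then a polynomial of degree at most $k$ in $\theta$, whose coefficients are fixed functions of $(\pi,s,b)$.

## 4. Algorithmic Framework

Our positive result uses **O**ptimism with **B**ackup **F**orecasts (OBF). It tests an opponent model by how well the Bellman backups computed from that model predict later observations.

Add a step $0$ with a single triple $x_0$, zero reward and next state $s_1$, and let $\mathcal F_0=[0,1]$. Completeness holds trivially at this step. By Lemma D.2 we can choose linear coordinates with two properties:

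- Each $f\in\mathcal F_h$ equals $\langle\phi_h(\cdot),v_f\rangle$, with $\|\phi_h\|_2\le1$ and $\|v_f\|_2\le\sqrt p$.
- Each $\mu\in\Psi_h$ has a coordinate vector $z_\mu$ with $\|z_\mu\|_2\le\sqrt D$.

Set
$$\iota=\log(2+T^3),\qquad\bar\gamma=\gamma+p\iota,\qquad\beta=66\,p\,\iota\,\bar\gamma .$$

In the algorithm and its analysis, superscripts count recorded episodes. Put $\phi_h^i=\phi_h(x_h^i)$ and $\Lambda_h^\tau=I+\sum_{i<\tau}\phi_h^i\phi_h^{i\top}$. Define the empirical backup and its width by
$$[\hat{\mathbb T}_{h,\tau}^{\pi,\mu}f](x)=\phi_h(x)^\top(\Lambda_h^\tau)^{-1}\sum_{i<\tau}\phi_h^i\big[r_h^i+f(s_{h+1}^i,\pi,\mu(\pi))\big],$$
$$B_h^\tau(x)=2\sqrt{\bar\gamma}\,\|\phi_h(x)\|_{(\Lambda_h^\tau)^{-1}}.$$

Suppose episode $t$ lies in the batch that starts at $\tau$ and uses $(\pi^t,f^t)$. The *forecast* of $\mu\in\Psi_{h+1}$ and the *outcome* are
$$g_h^t(\mu)=[\hat{\mathbb T}_{h,\tau}^{\pi^t,\mu}f^t_{h+1}](x_h^t),\qquad o_h^t=r_h^t+f_{h+1}^t(x_{h+1}^t).$$
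The forecast equals $\langle z_\mu,\psi_h^t\rangle$ plus a term independent of $\mu$, for a known vector $\psi_h^t$. At $h=H$ the model plays no role and $\psi_H^t=0$. Put $\Sigma_h^t=D^{-1}I+\sum_{i<t}\psi_h^i\psi_h^{i\top}$.

**Algorithm 1 (OBF).** Repeat the following batch, where $\tau-1$ episodes have been recorded so far.

1. For $0\le h<H$, let $\Psi^\tau_{h+1}$ contain the models whose loss $L_h^\tau(\mu)=\sum_{i<\tau}(g_h^i(\mu)-o_h^i)^2$ is within $\beta$ of the minimum over $\Psi_{h+1}$.
2. Maximize $f_0$ over $\pi\in\Pi$, $f\in\mathcal F_0\times\mathcal F$ and $\mu\in\prod_h\Psi_h^\tau$, subject to
$$|f_h-\hat{\mathbb T}_{h,\tau}^{\pi,\mu}f_{h+1}|\le B_h^\tau\quad\text{pointwise, for }0\le h\le H.$$
If this is infeasible, choose any triple.
3. Play $\pi$ for $m-1$ episodes without recording them.
4. Play $\pi$ and record episodes until some $\det\Lambda_h$ or $\det\Sigma_h$ exceeds twice its value at $\tau$.

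**Comparison with the algorithm of NA25.** Both algorithms plan optimistically and use a warm-up after each switch. Neither is computationally efficient in general. Their algorithm, BOVL, fits the opponent by likelihood. Line 1 instead adapts value-targeted regression (Ayoub et al., 2020), so it also constrains responses that are never observed. Line 2 follows Zanette et al. (2020), and Line 4 is the switching rule of Abbasi-Yadkori et al. (2011).

## 5. Theoretical Guarantees

### 5.1. $\ell_2$-type Eluder Conditions

**Definition 2.** *A class of functions has **Eluder coefficient** at most $n$ if, for every $\lambda\ge1$, every $T$, and every sequence of members $e_t$ and points $z_t$,*
$$\sum_{i<t}e_t(z_i)^2\le\lambda\ \ \forall t\le T\quad\Longrightarrow\quad\sum_{t\le T}e_t(z_t)^2\le n\lambda\log(1+T).$$

The *value coefficient* is that of the residuals $f_h-\mathbb T_h^\pi f_{h+1}$. The *opponent coefficient* is that of the functions $(\pi,s)\mapsto\|\mu_h(\cdot\mid s,\pi)-\mu_h^*(\cdot\mid s,\pi)\|_1$. We maximize both over $h$.

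These are Conditions 1 and 2 of NA25 in the form their proof uses. The conventions $\lambda\ge1$ and $\log(1+T)$ make the first term meaningful. Their Condition 2 concerns only $h=1$, so ours is stronger.

**Lemma 5.1.** *A $\sigma$-response class of dimension $d$ containing $\mu^*$ has opponent coefficient $\mathcal O_\sigma(d)$. If all residuals are constant functions with values in $[-1,1]$, the value coefficient is $\mathcal O(1)$.*

### 5.2. Main Results

A **two-step $(\sigma,d)$-family** is a finite set of problems with $H=2$ and $m=1$ such that:

- The problems share their spaces, rewards and classes, and each satisfies Assumption 3.1.
- $\Pi$ is the set of all deterministic Markov policies.
- $\Psi$ is a $\sigma$-response class of dimension $d$.
- Each of $\log|\Pi|$, $\log|\mathcal F|$ and $\log|\Psi|$ is at most $d$.

The family **forces regret $R$** at time $T$ if every learner, even one that knows the family, has $\mathbb E\,\mathrm{PR}(T)\ge R$ on some member.

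**Theorem 1** (Non-polynomial links). *Let $\sigma$ be a link that is not a polynomial, and fix $C>0$. For all sufficiently large $d$, some two-step $(\sigma,d)$-family forces regret*
$$\Delta T/24\qquad\text{at every }T\le d^C.$$
*For the logit link, the same holds at every $T\le\exp(d^{1/9})$. These families have $|\mathcal F|=2$, $p=1$, value coefficient $\mathcal O(1)$ and opponent coefficient $\mathcal O_\sigma(d)$.*

On these families, Theorem 1 of NA25 would give regret $\tilde{\mathcal O}(d\sqrt T)$, which is impossible at $T=d^3$. The constant $1/24$ does not deteriorate as $\sigma$ approaches an affine function. Only the threshold on $d$ does.

**Remark 1.** The gap in their proof is in Step 3 of their Appendix A. That step uses a small loss for $f^t$ under $\mu^*(\pi^t)$, whereas the confidence set gives a small loss under the optimistic model $\mu^t(\pi^t)$. Passing between the two requires accuracy at the pairs $(\pi^t,s^i_{h+1})$, which combine a new policy with old states. The likelihood only sees the pairs $(\pi^i,s^i_{h+1})$.

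**Theorem 2** (Upper bound). *For finite classes satisfying Assumption 3.1, with span dimensions at most $p$ and $D$, OBF has*
$$\mathbb E\,\mathrm{PR}(T)=\mathcal O\Big(H\iota\sqrt{pD(\gamma+p\iota)T}+mH(p+D)\iota\Big).$$

**Theorem 3** (Polynomial links). *Let the link $\sigma$ be a polynomial of degree $k$. There is $c_\sigma>0$ such that, for all $d\ge k+2$ and all $T$, some two-step $(\sigma,d)$-family with $|\mathcal F|=2$, $p=1$ and $|\Pi|,|\Psi|\le d^k$ forces regret*
$$c_\sigma\min\Big\{T,\sqrt{\tbinom{d-1}{k}T}\Big\}.$$

By Lemma 3.1, Theorem 2 matches this up to logarithms and constants depending on $\sigma$.

**Corollary 1** (Dichotomy). *Fix a link $\sigma$. Consider all problems satisfying Assumption 3.1 with a $\sigma$-response class of dimension $d$, in which $H,m,p$ and the three log-cardinalities are at most $d$. Expected policy regret at most $Cd^CT^{1-c}$, for some constants $C,c>0$ and all $d,T$, is attainable if and only if $\sigma$ is a polynomial.*

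For sufficiency, combine Theorem 2 with Lemma 3.1. For necessity, apply Theorem 1 at $T=\lceil d^{(C+1)/c}\rceil$.

**Theorem 4** (Nonlinear values). *For every link, including an affine one, and every $d\ge2$, some two-step $(\sigma,d)$-family with value coefficient $\mathcal O(d^2)$ forces regret $\Delta T/24$ at every $T\le e^{(d-1)/8}$.*

### 5.3. Sketch Proof of Theorem 1

The full proof is in Appendix A.

**Step 1: Hiding a bandit.** The learner's first action $a$ tosses a coin that is biased only when $a$ equals a hidden action $y$. At states reached by the other actions, the opponent responds so as to reproduce the same expected reward. The first-step action-value function is then constant, and two constants form a complete class. The learner never sees these responses.

**Step 2: Computing monomials.** The opponent must compute $\mathbf 1\{y=a\}$ from its parameter $\theta^y$. Finite differences of $\sigma$ let it compute any product of $j$ ternary coordinates, scaled by some $\varepsilon_j>0$. For the logit link, $\varepsilon_j\ge K^{-j}$ for a constant $K$.

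**Step 3: Making the indicator exact.** Actions are polynomials over a finite field. The fraction $\delta$ of points where $y$ and $a$ agree approximates the indicator. We choose coordinates in which $\delta-\delta^2$ is a *linear* form with small $\ell_1$ norm. The indicator equals $\delta$ minus a power series in $\delta-\delta^2$, and the small norm pays for the factors $1/\varepsilon_j$.

## 6. Conclusion and Discussion

Under true-response completeness, small Eluder coefficients do not imply low policy regret, while small linear spans do. Among generalized linear opponents facing linear values, the tractable links are exactly the polynomials.

The lower bounds use large state and action spaces and deterministic learner policies, and Theorem 1 uses the $\ell_1/\ell_\infty$ normalization. The hard games are not low-dimensional linear Markov games, so guarantees for that model are unaffected. We do not know the best exponent in place of $1/9$, or whether the product $pD$ in Theorem 2 is necessary.

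## A. Full Proof of Theorem 1

Let $Y$ be a set of size $N\ge2$, with vectors $\theta^y\in\{-1,0,1\}^d$ whose first coordinate is $1$. A *probe* is a finitely supported random pair $(\zeta,w)$, where $\zeta$ is a uniform sign and $\|w\|_1\le1$. It *induces* the function
$$F(y)=\mathbb E\big[\zeta\,\sigma(\langle\theta^y,w\rangle)\big].$$
Mixing probes and negating $\zeta$ show that the set of induced functions is convex and symmetric.

### Step 1: Hiding a bandit

**Lemma A.1.** *Let $F_{a,c}$ be induced functions, for $a\ne c$ in $Y$, and let $0<\rho\le1/4$. There are two-step problems $(M_y)_{y\in Y}$ with $m=1$ that share their spaces, their rewards, and a $\sigma$-response class of size at most $N$ containing each true response. They have $r_1=0$, and their deterministic policies are $(\pi_a)_{a\in Y}$. In $M_y$,*
$$[\mathbb T_1^{\pi_a}r_2](s_1,c,b)=\frac12+\begin{cases}\rho\Delta\,\mathbf 1\{y=a\},&c=a,\\ F_{a,c}(y),&c\ne a.\end{cases}\tag{1}$$
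*If $\rho\le\frac16\sqrt{N/T}$, every learner has $\mathbb E\,\mathrm{PR}(T)\ge\rho\Delta T/4$ on some $M_y$.*

*Proof.* The learner has action set $Y$ at step 1 and a single action at step 2. Policy $\pi_a$ plays $a$. In $M_y$, action $c$ leads to the state $s=(c,\zeta,\xi,(w_a)_{a\ne c})$, drawn as follows.

- $\zeta$ is a uniform sign.
- $\xi=\zeta$ with probability $\frac12+\rho\mathbf 1\{c=y\}$, and $\xi=-\zeta$ otherwise.
- Given $\zeta$, the vectors $w_a$ are independent of each other and of $\xi$. Each $(\zeta,w_a)$ has the law of a probe inducing $F_{a,c}$.

The final reward is $r_2=\mathbf 1\{b_2=\zeta\}$. The opponent's features are zero at step 1. At step 2 its parameter is $\theta^y$, and its feature at $s$ under $\pi_a$ is $\xi e_1$ if $c=a$ and $w_a$ if $c\ne a$.

Since $\mathbb E\zeta=0$, the expected reward after action $c$ is $\frac12+\mathbb E[\zeta\sigma(\langle\theta^y,w_{2s}^{\pi_a}\rangle)]$. For $c\ne a$, the last expectation is $F_{a,c}(y)$. For $c=a$, it is
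$$\mathbb E[\zeta\sigma(\xi)]=\tfrac\Delta2\,\mathbb E[\zeta\xi]=\rho\Delta\mathbf 1\{y=a\}.$$
This proves (1).

Under $\pi_a$ only states with $c=a$ occur, and there the opponent plays $+1$ with probability $\sigma(\xi)$. Given the bit $\zeta\xi$, the law of the trajectory therefore does not depend on $y$. Each episode with $a\ne y$ has regret $\rho\Delta$.

It remains to apply the standard bandit argument. Let $n_y$ count the plays of $\pi_y$. Let $P_y$ be the law of the interaction with $M_y$, and let $P_0$ be the law when every bit is fair. The chain rule gives
$$\mathrm{KL}(P_0\|P_y)=-\tfrac12\log(1-4\rho^2)\,\mathbb E_0n_y\le4\rho^2\,\mathbb E_0n_y .$$
By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_y\mathbb E_yn_y\le\frac TN+T\rho\sqrt{\frac{2T}N}\le\frac{3T}4 .$$
Hence $\rho\Delta(T-\mathbb E_yn_y)\ge\rho\Delta T/4$ for some $y$. ∎

Suppose $y\mapsto\rho\Delta\mathbf 1\{y=a\}$ is induced for each $a$, and take it as $F_{a,c}$ for all $c\ne a$. Then (1) does not depend on $(c,b)$. So Assumption 3.1 holds in every $M_y$ for
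$$\mathcal F_1=\{\tfrac12,\ \tfrac12+\rho\Delta\},\qquad\mathcal F_2=\{r_2\}.\tag{2}$$
This class has $|\mathcal F|=2$ and $p=1$, and all its residuals are constant functions.

### Step 2: Computing monomials

For independent uniform signs $\xi_i$ and $j\ge1$, define
$$\varepsilon_j=\max_{|u|+j|s|\le1}\Big|\mathbb E\big[\xi_1\cdots\xi_j\,\sigma\big(u+s(\xi_1+\dots+\xi_j)\big)\big]\Big|.\tag{3}$$
The expectation is $2^{-j}$ times the $j$-th finite difference of $\sigma$ at the nodes $u_i=u+s(2i-j)$, $0\le i\le j$. In divided-difference notation it equals $j!\,s^j\sigma[u_0,\dots,u_j]$.

**Lemma A.2.**

1. *For any indices $i_1,\dots,i_j$, possibly repeated, the function $y\mapsto\varepsilon_j\theta^y_{i_1}\cdots\theta^y_{i_j}$ is induced.*
2. *We have $\varepsilon_1\ge\Delta/2$. Also $\varepsilon_j>0$ unless $\sigma$ is a polynomial of degree less than $j$.*
3. *For the logit link, there is an integer $K=K(\eta)\ge1$ with $\varepsilon_j\ge K^{-j}$ for all $j$.*

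*Proof.* (1) Let $(u,s)$ attain (3). Take $\zeta=\pm\xi_1\cdots\xi_j$, with the sign of the expectation in (3), and $w=ue_1+s\sum_l\xi_le_{i_l}$. If some $\theta^y_{i_l}=0$, the score does not depend on $\xi_l$, so the induced value is zero. Otherwise, substituting $\xi_l'=\xi_l\theta^y_{i_l}$ gives the value $\varepsilon_j\prod_l\theta^y_{i_l}$.

(2) The first claim follows from $u=0$, $s=1$. If $\varepsilon_j=0$, all $j$-th differences vanish. Then on each dyadic grid of $[-1,1]$, $\sigma$ agrees with a polynomial of degree less than $j$. The grids are nested, so these polynomials eventually coincide. By continuity, $\sigma$ is that polynomial.

(3) Put $R=\pi/\eta$. The partial fraction expansion of $\tanh$ gives
$$\sigma(u)=\frac12+\frac1\eta\sum_{l=1,3,5,\dots}\Big(\frac1{u-\mathrm ilR}+\frac1{u+\mathrm ilR}\Big).$$
The divided difference of $u\mapsto1/(u-z)$ is $-1/\prod_i(z-u_i)$. Let $j$ be odd, and take center $0$ and $s=1/j$, so the nodes form pairs $\pm u_i$. For $z=\pm\mathrm ilR$,
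$$\prod_i(z-u_i)=(-1)^{(j+1)/2}\prod_{u_i>0}(l^2R^2+u_i^2).$$
All poles thus contribute with the same sign. Keeping only $l=1$ and using $j!/j^j\ge e^{-j}$ gives
$$\varepsilon_j\ge\frac2\eta\,e^{-j}(1+R^2)^{-(j+1)/2}.$$
Conditioning on the last sign shows $\varepsilon_j\ge\varepsilon_{j+1}$, which covers even $j$. ∎

### Step 3: Making the indicator exact

**Lemma A.3.** *Let $n\ge2$, $\nu=n^n$ and $J\ge\nu$ be integers. Suppose $K\ge1$ and $\varepsilon_j\ge K^{-j}$ for all $j\le J$. Let $q$ be a prime with*
$$q\ge8n^2K,\qquad(4n^2/q)^J(qK)^\nu\le1.\tag{4}$$
*For every $d\ge q^{4n}$, there is a set $Y$ of size $q^\nu$, with vectors $\theta^y$ as above, such that $y\mapsto\frac\Delta6\mathbf 1\{y=a\}$ is induced for every $a\in Y$.*

*Proof.* Let $Y$ be the set of polynomials over $\mathbb F_q$ in $n$ variables, of degree less than $n$ in each variable. Then $|Y|=q^\nu$.

**The coordinates.** Besides the constant $1$, the vector $\theta^y$ has two kinds of coordinates. The *point coordinates* are $\mathbf 1\{y(v)=\alpha\}$, for $v\in\mathbb F_q^n$ and $\alpha\in\mathbb F_q$.

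To define the others, take an axis $i$ and two lines $\ell,\ell'$ parallel to it, each parametrized by its $i$-th coordinate. Take also two univariate polynomials $g,g'$ of degree less than $n$. For uniform $t\in\mathbb F_q$, put
$$\Gamma(y)=\mathrm{Cov}_t\Big(\mathbf 1\{y(\ell(t))=g(t)\},\ \mathbf 1\{y(\ell'(t))=g'(t)\}\Big).$$
If $y\circ\ell'=g'$, the second indicator is constant and $\Gamma(y)=0$. Otherwise it has mean less than $n/q$, and $\Gamma(y)$ is a difference of two numbers in $[0,n/q]$. In both cases $q^2\Gamma(y)$ is an integer of absolute value at most $nq$.

The *line coordinates* of $(i,\ell,\ell',g,g')$ are
$$\mathrm{sign}(\Gamma(y))\,\mathbf 1\{q^2|\Gamma(y)|\ge j\},\qquad j=1,\dots,nq.$$
Their average is exactly $(q/n)\Gamma(y)$.

The total number of coordinates is
$$1+q^{n+1}+n\cdot q^{2(n-1)}\cdot q^{2n}\cdot nq\le q^{4n},$$
since $q\ge8n^2$. Pad with zeros to reach dimension $d$.

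**An approximate indicator.** Fix $a\in Y$, and let $v,v'$ be independent and uniform in $\mathbb F_q^n$. Define
$$I(v)=\mathbf 1\{y(v)=a(v)\},\qquad\delta(y)=\mathbb E I(v),\qquad\kappa=\delta-\delta^2.$$
As a function of $y$, $\delta$ is an average of point coordinates. We have $\delta(a)=1$. For $y\ne a$, the Schwartz–Zippel lemma gives $\delta(y)\le n^2/q\le1/8$. In particular, $0\le\kappa\le n^2/q$ everywhere.

Let $v^{(i)}=(v_1',\dots,v_i',v_{i+1},\dots,v_n)$. Since $I^2=I$, telescoping gives
$$\kappa(y)=\mathbb E\big[I(v)(I(v)-I(v'))\big]=\sum_{i=1}^n\mathbb E\big[I(v)\big(I(v^{(i-1)})-I(v^{(i)})\big)\big].$$
In term $i$, condition on all entries except $v_i$ and $v_i'$. This fixes two lines parallel to axis $i$ such that
$$v=\ell(v_i),\qquad v^{(i-1)}=\ell'(v_i),\qquad v^{(i)}=\ell'(v_i').$$
The conditional expectation is then $\Gamma(y)$ for $g=a\circ\ell$ and $g'=a\circ\ell'$. Consequently
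$$\kappa=\frac{n^2}q\,U,\tag{5}$$
where $U$ is a convex combination of line coordinates, with weights that depend on $a$ but not on $y$.

**The exact indicator.** For $y\ne a$, $\delta$ is the smaller root of $\delta-\delta^2=\kappa$. Hence
$$\delta=\frac{1-\sqrt{1-4\kappa}}2=\sum_{j\ge1}\mathsf c_j\kappa^j,$$
where the $\mathsf c_j$ are the Catalan numbers $1,1,2,5,\dots$, so that $\mathsf c_j\le4^{j-1}$. For $y=a$ we have $\delta=1$ and $\kappa=0$. Thus, on all of $Y$,
$$\mathbf 1\{y=a\}=\delta-\sum_{j=1}^J\mathsf c_j\kappa^j-W,\qquad W=\sum_{j>J}\mathsf c_j\kappa^j.$$
Put $\chi=4n^2/q$. Then $\chi K\le1/2$ and $0\le W\le\chi^J$.

A member of $Y$ is determined by its values on the grid $\{0,\dots,n-1\}^n$. So for each $c\in Y$, the function $P_c(y)=\mathbf 1\{y=c\}$ is a product of $\nu$ point coordinates. Using (5), we obtain the exact identity
$$\mathbf 1\{y=a\}=\delta(y)-\sum_{j=1}^J\mathsf c_j\Big(\frac{n^2}q\Big)^jU(y)^j-\sum_{c\in Y}W(c)P_c(y).\tag{6}$$

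The power $U^j$ is a convex combination of products of $j$ coordinates. By Lemma A.2, the functions $\varepsilon_1\delta$, $\varepsilon_jU^j$ and $\varepsilon_\nu P_c$ are therefore induced. By (4), identity (6) expresses the indicator through these functions with coefficients of total absolute value at most
$$\frac2\Delta+\frac14\sum_{j\ge1}(\chi K)^j+q^\nu\chi^JK^\nu\le\frac2\Delta+\frac54\le\frac6\Delta .$$
Convexity and symmetry of the set of induced functions complete the proof. ∎

### Step 4: Choosing the parameters

Apply Lemmas A.3 and A.1 with $\rho=1/6$ and the class (2). Since $\log N=n^n\log q\le q^{4n}\le d$, this gives a two-step $(\sigma,d)$-family. It forces regret $\Delta T/24$ at every $T\le N=q^\nu$, and Lemma 5.1 bounds its Eluder coefficients. It remains to satisfy (4) with $N$ large.

*A non-polynomial link.* Fix $n\ge2$ with $n^n>4nC$, and take $J=\nu+1$. By Lemma A.2, a finite $K$ exists that depends only on $\sigma$ and $n$. Let $q$ be the largest prime not exceeding $d^{1/(4n)}$. Bertrand's postulate gives $q\ge\frac12d^{1/(4n)}$.

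The second expression in (4) equals $(4n^2)^{\nu+1}K^\nu/q$. So for large $d$, both parts of (4) hold, and $N\ge2^{-\nu}d^{\nu/(4n)}\ge d^C$.

*The logit link.* Now one $K$ works for all $J$. Let $n$ be the largest integer with $(16n^2K)^{4n}\le d$, and choose a prime $q\in[8n^2K,16n^2K]$. Since $4n^2/q\le1/2$, condition (4) holds for $J$ large enough.

Maximality of $n$ gives $d\le n^{(8+o(1))n}$. Hence $\log N\ge n^n\ge d^{1/9}$ for large $d$. ∎

## B. Full Proof of Theorem 2

For the analysis, continue the algorithm until $T$ episodes have been recorded. This only increases $\sum_t(V^*-V^{\pi^t})$, whose terms are nonnegative. Let $\tau(t)$ be the start of the batch containing $t$, and put $u_h^t=B_h^{\tau(t)}(x_h^t)$.

**Step 1: Potentials and batches.** The part of $g_h^t$ that is linear in $\mu$ is bounded by $T$ on $\Psi_{h+1}$. So $\|\psi_h^t\|_2\le T$ by Lemma D.2. The trace–determinant inequality gives
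$$\log\det\Lambda_h^{T+1}\le p\iota,\qquad\log\det(D\Sigma_h^{T+1})\le D\iota .$$
There are therefore $\mathcal O(H(p+D)\iota)$ batches, and the warm-ups cost $\mathcal O(mH(p+D)\iota)$. Each recorded episode faces $\mu^*(\pi^t)$ and costs at most $V^*-V^{\pi^t}$.

By the switching rule and Lemma D.1(a,c),
$$\sum_{t\le T}(u_h^t)^2\le16p\iota\bar\gamma,\qquad\sum_{t\le T}\min\Big\{1,\|\psi_h^t\|^2_{(\Sigma_h^{\tau(t)})^{-1}}\Big\}\le4D\iota.\tag{7}$$

**Step 2: Backups under the true response.** Fix $h$, $\pi$ and $f\in\mathcal F_{h+1}$. By completeness, $\mathbb T_h^\pi f=\langle\phi_h,v\rangle$ with $\|v\|_2\le\sqrt p$. The variables
$$\omega_i=r_h^i+f(s_{h+1}^i,\pi,\mu^*(\pi))-[\mathbb T_h^\pi f](x_h^i)$$
are martingale differences, each with conditional range of length at most $1$. Moreover,
$$[\hat{\mathbb T}_{h,\tau}^{\pi,\mu^*}f-\mathbb T_h^\pi f](x)=\phi_h(x)^\top(\Lambda_h^\tau)^{-1}\Big(\sum_{i<\tau}\omega_i\phi_h^i-v\Big).$$
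Apply Lemma D.1(b) with failure probability $e^{-\gamma}$, and take a union bound. With probability at least $1-1/T$,
$$|\hat{\mathbb T}_{h,\tau}^{\pi,\mu^*}f-\mathbb T_h^\pi f|\le B_h^\tau\quad\text{pointwise, for all }h,\pi,f\text{ and }\tau\le T.\tag{8}$$

**Step 3: The opponent confidence sets.** Fix $h<H$ and $\mu\in\Psi_{h+1}$, and put $G_i=g_h^i(\mu)-g_h^i(\mu^*)$. Write
$$o_h^i=g_h^i(\mu^*)+e_i+\omega_i',\qquad\omega_i'=o_h^i-[\mathbb T_h^{\pi^i}f^i_{h+1}](x_h^i).$$
On the event (8), $|e_i|\le u_h^i$.

Given the history through $x_h^i$, the number $G_i$ is fixed, while $\omega_i'$ is centered with range of length at most $1$. By Hoeffding's lemma, $\exp\sum_{i<\tau}(G_i\omega_i'-G_i^2/8)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-1/T$,
$$\sum_{i<\tau}G_i\omega_i'\le\frac18\sum_{i<\tau}G_i^2+\gamma\qquad\text{for all }h,\mu,\tau.$$
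Using $2G_ie_i\le G_i^2/4+4e_i^2$ and (7), we get
$$L_h^\tau(\mu)-L_h^\tau(\mu^*)=\sum_{i<\tau}\big(G_i^2-2G_i(e_i+\omega_i')\big)\ge\frac12\sum_{i<\tau}G_i^2-\beta .$$
Hence $\mu^*_{h+1}\in\Psi_{h+1}^\tau$. Also, every $\mu\in\Psi^\tau_{h+1}$ has $\sum_{i<\tau}G_i^2\le4\beta$, and so
$$\|z_\mu-z_{\mu^*}\|^2_{\Sigma_h^\tau}\le4\beta+4\le5\beta.\tag{9}$$

**Step 4: Optimism and summation.** Let $\mathcal E_h^t=[f_h^t-\mathbb T_h^{\pi^t}f_{h+1}^t](x_h^t)$, which lies in $[-1,1]$. Telescoping along an episode shows that $\sum_{h=0}^H\mathcal E_h^t$ has conditional mean $f_0^t-V^{\pi^t}$. Therefore
$$\mathbb E\sum_t(V^*-V^{\pi^t})=\mathbb E\sum_t\Big(V^*-f_0^t+\sum_{h=0}^H\mathcal E_h^t\Big).\tag{10}$$

Work on the events of Steps 2 and 3. An optimal policy, its action-value functions, $f_0=V^*$ and $\mu^*$ are feasible in Line 2. So $f_0^t\ge V^*$. The constraint in Line 2, together with (8) and (9), gives
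$$\mathcal E_h^t\le2u_h^t+\sqrt{5\beta}\,\min\Big\{1,\|\psi_h^t\|_{(\Sigma_h^{\tau(t)})^{-1}}\Big\}.$$
By (7) and Cauchy–Schwarz, $\sum_t\mathcal E_h^t\le\mathcal O(\iota\sqrt{pD\bar\gamma T})$ for each $h$.

The two events fail with probability at most $2/T$, which contributes $\mathcal O(H)$ to (10). Summing over $h$ and adding the warm-up cost proves the theorem. ∎

## C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $Y$ consist of the $k$-element subsets of $\{2,\dots,d\}$, so $N=\binom{d-1}k$. Let $\theta^y$ be the indicator vector of $\{1\}\cup y$. Then
$$\mathbf 1\{y=a\}=\prod_{i\in a}\theta_i^y.$$
By Lemma A.2, $\varepsilon_k>0$ and $\varepsilon_k\mathbf 1\{y=a\}$ is induced. Apply Lemma A.1 with the class (2) and $\rho=\min\{\frac14,\varepsilon_k/\Delta,\frac16\sqrt{N/T}\}$. ∎

*Proof of Theorem 4.* By the Gilbert–Varshamov bound, $\{\pm1\}^{d-1}$ contains $N=\lceil e^{(d-1)/8}\rceil$ vectors that pairwise differ in at least a quarter of their positions. Prepend a $1$ to obtain the vectors $\theta^y$.

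For $a\ne c$, draw $v_{a,c}$ independently and uniformly from $\{\pm e_2,\dots,\pm e_d\}$. We call $(v_{a,c})_{c\ne a}$ *row* $a$. The probe $(\zeta,\zeta v_{a,c})$ induces $F_{a,c}(y)=\frac\Delta2\langle\theta^y,v_{a,c}\rangle$.

Apply Lemma A.1 with $\rho=1/6$, and let $f_{a,y}(c)$ be the right side of (1). The classes $\mathcal F_1=\{f_{a,y}:a,y\in Y\}$ and $\mathcal F_2=\{r_2\}$ satisfy Assumption 3.1, and $\log|\mathcal F|\le d$. The regret bound follows. It remains to find a draw with small value coefficient.

**Chains are short.** A *chain* is a sequence of points $c_t$ and differences $e_t=f_{a_t,y_t}-f_{a_t',y_t'}$ such that $e_t(c_t)\ne0$ and $e_t(c_i)=0$ for $i<t$. Its points are distinct, its differences are linearly independent, and its subsequences are chains. Call a chain *fresh* if each term uses a row that no earlier term uses.

Fix a candidate fresh chain of length $M$, with distinct points and with $(a_t,y_t)\ne(a_t',y_t')$ for all $t$. At term $t$, condition on all rows except one new row of that term. This determines whether the earlier terms meet their requirements.

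For $i<t$ with $c_i\notin\{a_t,a_t'\}$, the events $e_t(c_i)=0$ are conditionally independent. Each has probability $1/2$ if $a_t\ne a_t'$. Each has probability at most $3/4$ if $a_t=a_t'$, by the distance of the code. There are at least $t-3$ such indices.

A fresh chain of length $M$ thus exists with probability at most
$$N^{5M}(3/4)^{M(M-5)/2},$$
which is below $1$ for $M=\lceil6+35\log N\rceil$. Fix a draw with no such chain.

For each $a$, the functions $f_{a,y}$ span at most $d+1$ dimensions. So a chain of length $L$ uses at least $L/(d+1)$ rows. Each term introduces at most two rows, so the chain has a fresh subchain of length at least $L/(2(d+1))$. Every chain therefore has length less than $2M(d+1)=\mathcal O(d^2)$.

**The value coefficient.** Residuals vanish at step 2. At step 1 they are differences as above, and their nonzero values have magnitude in $[\Delta/6,\Delta]$. Under the premise of Definition 2, each $e_t$ is nonzero at the points of at most $36\lambda/\Delta^2$ earlier indices.

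Greedy coloring then partitions the indices with $e_t(c_t)\ne0$ into at most $1+36\lambda/\Delta^2$ chains. Hence
$$\sum_te_t(c_t)^2\le(\Delta^2+36\lambda)\cdot2M(d+1)=\mathcal O(\lambda d^2).\qquad∎$$

## D. Technical and Supporting Lemmas

**Lemma D.1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 11–12). *Let $A_1\succ0$ be fixed and $A_t=A_1+\sum_{i<t}v_iv_i^\top$.*

*(a) We have $\sum_{t\le T}\min\{1,\|v_t\|^2_{A_t^{-1}}\}\le2\log(\det A_{T+1}/\det A_1)$.*

*(b) Let $v_t$ be predictable, and let $\omega_t$ be martingale differences with conditional range of length at most $1$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i<t}\omega_iv_i\Big\|_{A_t^{-1}}^2\le\frac14\log\frac{\det A_t}{\det A_1}+\frac12\log\frac1\delta .$$

*(c) If $\tau\le t$ and $\det A_t\le2\det A_\tau$, then $A_\tau^{-1}\preceq2A_t^{-1}$.*

**Lemma D.2.** *Let a compact set $S$ span a space of dimension at most $n$. There are linear coordinates in which every member of $S$ has Euclidean norm at most $\sqrt n$, and every linear functional bounded in absolute value by $M$ on $S$ has norm at most $M$.*

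*Proof.* By John's theorem, there are coordinates in which $\mathrm{conv}(S\cup-S)$ contains the unit ball and lies in the ball of radius $\sqrt n$. Both claims follow. ∎

In Section 4, $\phi_h(x)$ represents evaluation at $x$, which is bounded by $1$ on $\mathcal F_h$.

*Proof of Lemma 5.1.* Suppose the functions in Definition 2 satisfy
$$L_0|\langle u_e,v_z\rangle|\le|e(z)|\le L_1|\langle u_e,v_z\rangle|,\qquad u_e\in[-2,2]^n,\quad\|v_z\|_1\le1.$$
Write $u_t=u_{e_t}$, $v_t=v_{z_t}$ and $A_t=I/n+\sum_{i<t}v_iv_i^\top$. The premise gives $\|u_t\|^2_{A_t}\le4+\lambda/L_0^2$. Also $|\langle u_t,v_t\rangle|\le2$. By Lemma D.1(a),
$$\sum_{t\le T}e_t(z_t)^2\le L_1^2\Big(4+\frac\lambda{L_0^2}\Big)\sum_{t\le T}\min\{1,\|v_t\|^2_{A_t^{-1}}\}\le2L_1^2\big(4+L_0^{-2}\big)\,n\lambda\log(1+T).$$
For the opponent class, take $n=d$, $u=\theta-\theta^*$, $v=w_{hs}^\pi$, $L_0=2\min\sigma'$ and $L_1=2\max\sigma'$. For constant residuals, take $n=1$, $v=1$ and $L_0=L_1=1$. ∎
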